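# The Trace Norm Is the Best Convex Regularizer for Low Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank matrices are usually recovered from linear measurements by minimizing the trace norm, and sparse vectors by minimizing the $\ell_1$-norm. We address the open question of whether another convex function can do better. In every dimension and for every number of Gaussian measurements, we show that these norms maximize the worst case probability of recovery among all convex regularizers. They also have the best sharp restricted isometry constant and the smallest worst case denoising risk. We then allow the regularizer to know the singular values of the target. If these are comparable and the rank is at most a tenth of the dimension, recovery below the phase transition of the trace norm still has exponentially small probability. The proofs test an arbitrary regularizer against the unit balls of the spectral $(k,p)$-support norm for $p=2$ and $p=\infty$.

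**Keywords.** Convex regularization, trace norm, $k$-support norm, phase transitions, restricted isometry property.

## 1 Introduction

Convex regularization is the standard way to learn a sparse vector or a low rank matrix from few measurements. For the $\ell_1$-norm and the trace norm, the number of Gaussian measurements required is known precisely [1, 8, 9]. It exceeds the number of free parameters. A large $d\times d$ matrix of rank $k\ll d$ has about $2kd$ parameters, while the trace norm needs about $6kd$ measurements.

This gap could be due to convexity or to the choice of norm. The trace norm makes no use of $k$, and there are many regularizers which do. Traonmilin, Vaiter and Gribonval [17, 18, 19] asked which convex regularizer is best, and formalized the question through the size of descent cones and through restricted isometry constants. They proved optimality of the two classical norms for tractable proxies of these criteria.

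We approach the question with the spectral $(k,p)$-support norm of McDonald, Pontil and Stamos [12]. Its unit ball is the convex hull of the matrices of rank at most $k$ in the Schatten $p$-ball, and it was introduced as a regularizer which adapts to spectral decay. We use it to obtain lower bounds. Any convex function attains its maximum over this ball at a low rank matrix, and there its descent cone contains that of the ball. An unknown regularizer can therefore be replaced by an explicit one.

Our contributions are as follows: i) we prove that the trace norm is exactly minimax among convex regularizers, both for recovery from Gaussian measurements and for denoising (Section 3); ii) we show that no convex regularizer achieves uniform recovery under a weaker restricted isometry condition (Section 4); iii) we bound the gain from fitting a regularizer to a known spectrum, and we show that the $(k,\infty)$-support norm is optimal for a flat spectrum (Section 5); and iv) we extend the lower bound from the worst matrix to almost all matrices with a given spectrum (Section 5.1). For one criterion, the volume of the union of all descent cones, we obtain optimality only up to a polynomial factor. Proofs not given in the main text are in the appendix.

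**Notation.** We work in $\mathcal E=\mathbb R^{d\times m}$ with $d\le m$, and we fix $1\le k<d$. The set of matrices of rank at most $k$ is $\Sigma_k$. We write $\sigma_1(W)\ge\dots\ge\sigma_d(W)$ for the singular values and $\|W\|_p$ for their $\ell_p$-norm, so $p=1,2,\infty$ give the trace, Frobenius and operator norms. The group of maps $W\mapsto UWV^\top$, with $U,V$ orthogonal, is $\Gamma$.

Sections 3 and 4 also apply to vectors, with the same proofs. In that case $\mathcal E=\mathbb R^d$ is identified with the diagonal matrices, and $\Gamma$ is the group of signed permutations.

We let $D=\dim\mathcal E$, and $G$ is a standard Gaussian element of $\mathcal E$. The convex hull of a set $S$ is $\mathrm{co}(S)$, and the polar of a cone $K$ is $K^\circ$. The letters $c,C$ denote positive absolute constants which may change between occurrences.

## 2 Background and Previous Work

A *regularizer* is any convex function $R:\mathcal E\to\mathbb R$. We assume no symmetry, homogeneity or tractability. Given a linear map $A:\mathcal E\to\mathbb R^n$, we say that $R$ *recovers* $X$ if $X$ is the unique minimizer of $R$ on $X+\ker A$. Equivalently, $\ker A$ meets the descent cone
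$$K(R,X)=\{Z: R(X+tZ)\le R(X)\text{ for some }t>0\}$$
only at the origin. We call $A$ *Gaussian* if its coefficients are independent standard normal variables.

The statistical dimension of a convex cone is
$$\delta(K)=\mathbb E\,\mathrm{dist}^2(G,K^\circ)=\mathbb E\sup_{Z\in K}\big(2\langle G,Z\rangle-\|Z\|_2^2\big).\tag{2.1}$$
Amelunxen et al. [1] showed that Gaussian recovery has a phase transition at $n=\delta:=\delta(K(R,X))$. We need the failure side of their result [1, Sec. 7]: for $s>0$,
$$n\le\delta-s\quad\Longrightarrow\quad \mathbb P(R\text{ recovers }X)\le4\exp\Big(-\frac{s^2}{8(\delta+s)}\Big).\tag{2.2}$$

The spectral $(k,p)$-support norm [12], which extends the $k$-support norm of [2], has unit ball
$$B_p=\mathrm{co}\{W\in\Sigma_k:\|W\|_p\le1\}.$$
It is the trace norm for $p=1$. From [12] we take the dual norm for $p=2$ and the primal norm for $p=\infty$,
$$\|N\|_{(k,2),*}=\Big(\sum_{i\le k}\sigma_i(N)^2\Big)^{1/2},\qquad \|W\|_{(k,\infty)}=\max\{\|W\|_\infty,\|W\|_1/k\}.\tag{2.3}$$
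We always have $\|W\|_2\le\|W\|_{(k,2)}$. If $W$ has rank at most $2k$, splitting its singular value decomposition in two gives $\|W\|_{(k,2)}\le\sqrt2\|W\|_2$.

For $X\in\Sigma_k$, choose bases in which $X=\mathrm{diag}(\Lambda,0)$, where $\Lambda$ is a nonnegative diagonal $k\times k$ matrix. Write $Z_{11},Z_{12},Z_{21},Z_{22}$ for the corresponding blocks of a matrix $Z$. When $X$ has rank $k$, the closed descent cone of the trace norm and its polar are
$$K_1=\{Z:\mathrm{tr}\,Z_{11}+\|Z_{22}\|_1\le0\},\qquad K_1^\circ=\{\mathrm{diag}(\tau I,W):\|W\|_\infty\le\tau\}.$$
The number $\delta_1=\delta(K_1)$ depends only on $k$ and the dimensions.

Chandrasekaran et al. [5] observed that an atomic norm has the smallest descent cones at its atoms, among convex functions which are constant on the atoms. This does not decide our question, since $R$ need not be constant on any given set, and a matrix of rank $k>1$ is not an atom of the trace norm.

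The closest work is [17, 18, 19]. For the volume of descent cones, [18] shows that the $\ell_1$-norm is optimal among weighted $\ell_1$-norms for 1-sparse vectors in $\mathbb R^3$. In general dimension, [17] shows that the $\ell_1$ and trace norms optimize a necessary and a sufficient restricted isometry condition of order $2k$. These two conditions bracket the sharp one. That work also uses the $k$-support norm, and it tests regularizers at extremal sparse vectors.

Celentano and Montanari [4] give asymptotic lower bounds for general convex penalties, for vectors with i.i.d. coordinates. The results of Sections 3 and 4 hold in every dimension and include matrices. A different notion of optimal regularizer, based on the fit to a data distribution, is studied in [10, 14].

## 3 Recovering a Single Matrix

We begin with the normal vectors of $B_2$ at a low rank point.

**Proposition 1.** *Let $X\in\Sigma_k$ with $\|X\|_2=1$. Suppose that $\langle N,Y\rangle\le\langle N,X\rangle=:\tau$ for all $Y\in B_2$. Then $N=\tau X+\mathrm{diag}(0,W)$ with $\|W\|_\infty\le\tau/\sqrt k$.*

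The matrices $X$ and $\mathrm{diag}(I,0)/\sqrt k$ have unit Frobenius norm, and both are orthogonal to every $\mathrm{diag}(0,W)$. Hence there is an orthogonal map $Q_X$ of $\mathcal E$ which exchanges them and fixes every $\mathrm{diag}(0,W)$. Proposition 1 says that the normal cone of $B_2$ at $X$ lies in $Q_XK_1^\circ$. In general $Q_X\notin\Gamma$, but it preserves the Gaussian distribution, which is all we need.

**Theorem 2.** *For every regularizer $R$ there is $X\in\Sigma_k$ such that the closure of $K(R,X)$ contains an orthogonal image of $K_1$. Moreover, for every $n\ge1$ and Gaussian $A$,*
$$\inf_{X\in\Sigma_k}\mathbb P(R\text{ recovers }X)\ \le\ \inf_{X\in\Sigma_k}\mathbb P(\|\cdot\|_1\text{ recovers }X).$$

*Proof.* Let $X$ maximize $R$ over the compact set $\{W\in\Sigma_k:\|W\|_2=1\}$. The convex hull of this set is $B_2$, so $R\le R(X)$ on $B_2$, and $B_2-X\subseteq K(R,X)$. By Proposition 1, $K(R,X)^\circ\subseteq Q_XK_1^\circ$. Taking polars proves the first claim.

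Suppose that $R$ recovers $X$. Then $X+\ker A$ meets $B_2$ only at the boundary point $X$. Separating this affine space from the interior of $B_2$ gives a nonzero normal vector at $X$ which lies in the range of $A^*$. Since that range has an orthogonally invariant law,
$$\mathbb P(R\text{ recovers }X)\le\pi:=\mathbb P\big(\mathrm{range}(A^*)\cap K_1^\circ\ne\{0\}\big).$$

It remains to show that the trace norm recovers each $X'\in\Sigma_k$ with probability at least $\pi$. We use the blocks of $X'=\mathrm{diag}(\Lambda',0)$ and the usual dual certificate argument. Let $T=\{Z:Z_{22}=0\}$ and
$$f=\min\{\|W\|_\infty:\mathrm{diag}(I,W)\in\mathrm{range}(A^*)\},$$
with $f=\infty$ if there is no such $W$. Then $\pi=\mathbb P(f\le1)$. If $n<\dim T$, then $f=\infty$ almost surely and there is nothing to prove. Otherwise $A$ is almost surely injective on $T$.

Multiplying the restriction of $A$ to $T^\perp$ by $s>0$ multiplies $f$ by $s$. The Euclidean norm of this restriction has a density, and it is independent of the direction of the restriction and of $A|_T$. Therefore $\mathbb P(f=1)=0$.

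Suppose now that $f<1$, with minimizer $W$, and let $0\ne Z\in\ker A$. Then $Z_{22}\ne0$ and $\mathrm{tr}\,Z_{11}=-\langle W,Z_{22}\rangle$, so
$$\|X'+Z\|_1\ge\mathrm{tr}(\Lambda'+Z_{11})+\|Z_{22}\|_1\ge\|X'\|_1+(1-f)\|Z_{22}\|_1>\|X'\|_1.\qquad\square$$

Note that the first claim applies to any measure of the size of a closed convex cone which is monotone and orthogonally invariant. In particular, the trace norm minimizes both the largest statistical dimension and the largest solid angle of a descent cone over $\Sigma_k$. The latter is the nonuniform criterion of [18].

### 3.1 Denoising

Let $\mathrm{prox}_R(Y)=\operatorname{argmin}_W\{\frac12\|W-Y\|_2^2+R(W)\}$, and define
$$\mathrm{risk}(R)=\sup_{X\in\Sigma_k}\mathbb E\,\|\mathrm{prox}_R(X+G)-X\|_2^2.$$
For multiples of the trace norm this estimator is soft thresholding, whose risk is analyzed in [7, 15]. Proposition 1 shows that no other convex penalty improves on it.

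**Theorem 3.** *For every regularizer $R$ there is $\tau\ge0$ such that $\mathrm{risk}(\tau\|\cdot\|_1)\le\mathrm{risk}(R)$.*

## 4 Uniform Recovery

We say that $R$ *recovers $\Sigma_k$* from $A$ if it recovers every element of $\Sigma_k$. For $Z\ne0$ let
$$\gamma_k(Z)=\frac{\sum_{i\le k}\sigma_i(Z)-\sum_{i>k}\sigma_i(Z)}{\|Z\|_1}.$$
Let $\gamma_k(A)$ be its maximum on $\ker A\setminus\{0\}$, or $-1$ if $A$ is injective.

Mirsky's inequality $\|X+Z\|_1\ge\sum_i|\sigma_i(X)-\sigma_i(Z)|$ shows that every nonzero descent direction of the trace norm at a point of $\Sigma_k$ has $\gamma_k(Z)\ge0$. Hence the trace norm recovers $\Sigma_k$ whenever $\gamma_k(A)<0$, which is the null space property [16]. The next result gives a converse for all regularizers.

**Theorem 4.** *Let $R$ be a regularizer and suppose that $\gamma_k(A)\ge0$. The set of $g\in\Gamma$ for which $R$ fails to recover $\Sigma_k$ from $A\circ g^{-1}$ is nonempty, and its Haar probability is at least $\gamma_k(A)/(2D\sqrt k)$.*

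*Proof.* Let $Z\in\ker A$ attain $\gamma_k(A)$. In its singular bases write $Z=\mathrm{diag}(H,M)$, where $H$ contains the $k$ largest singular values. Put $a=\sigma_k(Z)$ and
$$F=\mathrm{diag}(I,0),\qquad X=\mathrm{diag}(aI+H,0),\qquad Y=X-Z=\mathrm{diag}(aI,-M).$$
Let $\alpha=a+\|H\|_1/k$ and $\beta=a+\|M\|_1/k$, so that $\alpha-\beta=\gamma_k(A)\|Z\|_1/k\ge0$.

The average $\bar R(W)=\mathbb E_gR(gW)$ is convex and $\Gamma$-invariant. Averaging $X$ over the permutations of its first $k$ diagonal entries gives $\alpha F$, so $\bar R(\alpha F)\le\bar R(X)$. By (2.3), $\|Y\|_{(k,\infty)}=\beta$. Since $B_\infty$ is the convex hull of the orbit of $F$, we obtain
$$\bar R(Y)\le\bar R(\beta F)\le\bar R(\alpha F)\le\bar R(X).\tag{4.1}$$
Thus $R(gY)\le R(gX)$ for some $g$. For this $g$, the matrix $gX\in\Sigma_k$ is not recovered from $A\circ g^{-1}$.

For the quantitative claim, let $\rho$ be the Minkowski functional of the set $\{W:R(W)\le R(0)+1\}$. It is finite, nonnegative and sublinear. If $\rho=0$, then $R$ is bounded above, hence constant, and it fails for every $g$. Otherwise let $L>0$ be the maximum of $\rho$ on $B_1$. A subgradient $N$ of $\rho$ at a maximizer satisfies $\rho\ge\langle N,\cdot\rangle$ and $\|N\|_2\ge L$.

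The random variable $\xi=\langle N,gF\rangle$ is symmetric, with $\mathbb E\xi^2=k\|N\|_2^2/D$ and $|\xi|\le\sqrt k\|N\|_2$. Consequently
$$\bar\rho(F)\ge\tfrac12\mathbb E|\xi|\ge\frac{L\sqrt k}{2D}.$$
Let $\Delta(g)=\rho(gX)-\rho(gY)$. Then $\Delta(g)\le\rho(gZ)\le L\|Z\|_1$, while (4.1) applied to $\rho$ gives
$$\mathbb E_g\Delta(g)\ge(\alpha-\beta)\bar\rho(F)\ge\frac{\gamma_k(A)}{2D\sqrt k}\,L\|Z\|_1.$$
Hence $\Delta(g)>0$ with probability at least $\gamma_k(A)/(2D\sqrt k)$. For such $g$ put $s=\rho(gX)>0$. Then $R(gY/s)\le R(0)+1=R(gX/s)$, so $gX/s$ is not recovered. $\square$

Let $\mathcal T(R)=\bigcup_{X\in\Sigma_k}K(R,X)$, and let $\mathrm{vol}$ denote the normalized solid angle.

**Corollary 5.** *Let $R$ be a regularizer.*

*(a) Let $\mathcal A$ be a family of linear maps which is closed under composition with $\Gamma$. If $R$ recovers $\Sigma_k$ from every $A\in\mathcal A$, then so does the trace norm.*

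*(b) If $A$ is Gaussian and $k\ge2$, then*
$$\mathbb P(R\text{ fails on }\Sigma_k)\ge\frac{\mathbb P(\|\cdot\|_1\text{ fails on }\Sigma_{k-1})}{2dD\sqrt k}.$$

*(c) $\mathrm{vol}\,\mathcal T(R)\ge\mathrm{vol}\,\mathcal T(\|\cdot\|_1)/(32D^2\sqrt k)$.*

Restricted isometry constants are $\Gamma$-invariant. By part (a), the trace norm therefore has the largest sharp constant among convex regularizers, for every order and in every dimension. For example, Cai and Zhang [3] showed that, at order $tk$ with $t\ge4/3$, the constant $\sqrt{(t-1)/t}$ is sufficient and asymptotically sharp for the $\ell_1$ and trace norms. It is thus a barrier for every convex regularizer. For vectors, part (a) also applies to conditions on mutual coherence.

**Remark 6 (Regularizers which depend on $A$).** Some invariance is necessary in these statements. Suppose that $A$ is injective on $\Sigma_k$, and consider the norm with unit ball $\mathrm{co}\{W\in\Sigma_k:\|AW\|_2\le1\}$. Let $X\in\Sigma_k$ with $\|AX\|_2=1$. If a convex combination of atoms $W_i$ with positive weights has image $AX$, then strict convexity of the Euclidean ball forces $AW_i=AX$, so $W_i=X$. This norm therefore recovers $\Sigma_k$ from $A$.

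## 5 Regularizers Fitted to the Spectrum

We now restrict attention to matrices and allow $R$ to depend on the spectrum of the target. Fix $\lambda_1\ge\dots\ge\lambda_k>0$, and let $\mathcal O$ be the set of matrices with these nonzero singular values. In the blocks of $X\in\mathcal O$ define
$$K_\infty=\{Z\in K_1:Z_{11}+Z_{11}^\top\preceq0\},\qquad\delta_\infty=\delta(K_\infty).$$
By (2.3), this is the closed descent cone of the $(k,\infty)$-support norm when all the $\lambda_i$ are equal. Its polar is
$$K_\infty^\circ=\{\mathrm{diag}(S,W):S=S^\top\succeq\|W\|_\infty I\}.\tag{5.1}$$
For any spectrum, the directions in $K_\infty$ can be approximated by moves within $\mathrm{co}(\mathcal O)$.

**Proposition 7.** *Let $X\in\mathcal O$, $Z\in K_\infty$ and $t>0$ with $t\|Z\|_\infty\le\lambda_k/2$. There are $Y_1,Y_2\in\mathrm{co}(\mathcal O)$ such that*
$$\Big\|\frac{Y_1-X}{t}+\frac{Y_2-X}{t}-Z\Big\|_{(k,2)}\le\frac{3t\|Z\|_\infty}{\lambda_k}\|Z\|_2.$$

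**Theorem 8.** *For every regularizer $R$ there is $X\in\mathcal O$ with $\delta(K(R,X))\ge\delta_\infty$. If the $\lambda_i$ are distinct, then also $\delta(K(R,X))\ge\delta_1-(k-1)$.*

*Proof.* Let $X$ maximize $R$ on $\mathcal O$. Then $K(R,X)$ contains $\mathrm{co}(\mathcal O)-X$. Letting $t\to0$ in Proposition 7 shows that its closure contains $K_\infty$, which proves the first claim.

The closure also contains the tangent space of $\mathcal O$ at $X$. For $i<j\le k$, infinitesimal left and right rotations in the $(i,j)$ plane produce the entries $Z_{ij}=a\lambda_j+b\lambda_i$ and $Z_{ji}=-a\lambda_i-b\lambda_j$, where $a,b\in\mathbb R$. If $\lambda_i\ne\lambda_j$, these two entries are arbitrary. So for distinct $\lambda_i$, every $N\in K(R,X)^\circ$ has the form (5.1) with $S$ diagonal.

Replace $S$ by $(\mathrm{tr}\,S/k)I$ to obtain $N'\in K_1^\circ$. Then $N'=N-\Pi N$, where $\Pi$ is the orthogonal projection on the $(k-1)$-dimensional space of traceless diagonal upper left blocks. Hence $\|G-N'\|_2^2\le\|G-N\|_2^2+\|\Pi G\|_2^2$, and the second claim follows from (2.1). $\square$

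Note that $\delta_1\ge k(d+m-k)-1$, since $K_1$ contains a subspace of that dimension. Knowing a strictly decaying spectrum thus saves at most $k-1$ measurements out of roughly $km$ or more. For a flat spectrum, the $(k,\infty)$-support norm attains $\delta_\infty$ at every point of $\mathcal O$, so it is optimal. At low rank, even this gain is negligible.

**Proposition 9.** *If $k\le d/10$, then $(1-Ce^{-cd})\,\delta_1\le\delta_\infty\le\delta_1$.*

Some restriction on $k$ is needed. The cone (5.1) contains the positive semidefinite $k\times k$ matrices, so $\delta_\infty\le dm-k(k+1)/4$. For $d=m$ and $k\ge3d/4$ this gives $\delta_1-\delta_\infty\ge5d^2/64-1$.

### 5.1 Typical Matrices

Theorem 8 leaves open the possibility that a regularizer fails on a small part of $\mathcal O$ and does better elsewhere. We now rule this out.

**Theorem 10.** *Let $R$ be a regularizer, let $X$ be uniform on $\mathcal O$, and let $A$ be Gaussian and independent of $X$. Put $\kappa=\lambda_1/\lambda_k$ and let $\eta\in(0,1)$. If $n\le(1-\eta)\delta_\infty$, then*
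$$\mathbb P(R\text{ recovers }X)\le C\exp\big(-c\,\eta^4kd/\kappa^2\big).$$
*If $k\le d/10$, a bound of the same form holds whenever $n\le(1-\eta)\delta_1$.*

*Proof.* Let $\theta=c_1\eta$, $L=\theta^4kd/\kappa^2$ and $\varepsilon=2e^{-L}$, where $c_1\le1/2$ is an absolute constant chosen below. No other constant in Steps 1–3 depends on $c_1$. We may assume that $L\ge4$, since otherwise the bound is trivial. In particular $d\ge3$. We write $|\zeta|_q=(\mathbb E|\zeta|^q)^{1/q}$.

The cone $K_\infty$ contains the subspace on which $Z_{22}=0$ and $Z_{11}$ is skew-symmetric. Its dimension is $k(d+m-2k)+k(k-1)/2\ge km/2$. Together with the standard bound $\big|\|G\|_\infty\big|_4\le C\sqrt m$ [6], this gives
$$\delta_\infty\ge km/2,\qquad\sqrt k\,\big|\|G\|_\infty\big|_4\le C\sqrt{\delta_\infty}.\tag{5.2}$$

*Step 1: a sublevel set approximates $\mathrm{co}(\mathcal O)$.* Choose $b$ with $\mathbb P(R(X)<b)\le\varepsilon\le\mathbb P(R(X)\le b)$. Let $\mathcal S=\{Y\in\mathcal O:R(Y)\le b\}$, and define the convex function
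$$\phi(Y)=\min_{Y'\in\mathrm{co}(\mathcal S)}\|Y-Y'\|_{(k,2)}.$$

Let $(U,V)$ be uniform on $SO(d)\times SO(m)$. As $k<d$, the matrix $UYV^\top$ is uniform on $\mathcal O$ for each $Y\in\mathcal O$. A function $f$ of $(U,V)$ which is 1-Lipschitz in the Frobenius metric satisfies $\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-cds^2}$ [13, Ch. 5].

The Frobenius distance from $UYV^\top$ to $\mathcal S$ is $\sqrt2\lambda_1$-Lipschitz, and it vanishes with probability at least $\varepsilon$. Its mean is therefore at most $C\lambda_1\sqrt{L/d}$, and so is its moment norm of order $L$. Differences of elements of $\mathcal O$ have rank at most $2k$, so
$$\big|\phi(UYV^\top)\big|_L\le C\lambda_1\sqrt{L/d}.\tag{5.3}$$
By convexity of $\phi$ and Minkowski's inequality, (5.3) extends to all $Y\in\mathrm{co}(\mathcal O)$.

*Step 2: a descent direction correlated with $G$.* Realize $X=UX_0V^\top$ and $G=UG_0V^\top$, where $X_0\in\mathcal O$ is fixed and $G_0$ is Gaussian and independent of $(U,V)$. Then $G$ is Gaussian and independent of $X$. Write $G=Z+N$, where $Z$ and $N$ are the projections of $G$ on $K_\infty$ and $K_\infty^\circ$. They are orthogonal, and $\mathbb E[\|Z\|_2^2\mid X]=\delta_\infty$.

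We claim that $\|N\|_\infty\le\|G\|_\infty$. The cone (5.1) is the union over $\tau\ge0$ of the sets $\{S\succeq\tau I,\ \|W\|_\infty\le\tau\}$. The nearest point to $G$ in such a set raises the eigenvalues of $(G_{11}+G_{11}^\top)/2$ to at least $\tau$, and it truncates the singular values of $G_{22}$ at $\tau$. The resulting distance is nondecreasing for $\tau\ge\|G\|_\infty$, which proves the claim. In particular $\|Z\|_\infty\le2\|G\|_\infty$.

Set $t=\theta\lambda_k/(4\|G\|_\infty)$. Apply Proposition 7 to $X_0$ and the projection of $G_0$, and rotate the resulting matrices by $(U,V)$ to obtain $Y_1,Y_2$. Conditioning on $G_0$ shows that $\phi(Y_1)$ and $\phi(Y_2)$ obey the bound (5.3).

Suppose that $R(X)\ge b$, so that $\mathrm{co}(\mathcal S)-X\subseteq K(R,X)$. Replacing each $Y_i$ by a nearest point of $\mathrm{co}(\mathcal S)$ gives $\tilde Z\in K(R,X)$ with
$$\|\tilde Z-Z\|_{(k,2)}\le\zeta:=\tfrac32\theta\|Z\|_2+\frac{\phi(Y_1)+\phi(Y_2)}{t}.$$
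By (2.3), $\|N\|_{(k,2),*}\le\sqrt k\|G\|_\infty$. Therefore
$$\begin{aligned}2\langle G,\tilde Z\rangle-\|\tilde Z\|_2^2&=\|Z\|_2^2+2\langle N,\tilde Z-Z\rangle-\|\tilde Z-Z\|_2^2\\&\ge\|Z\|_2^2-2\sqrt k\|G\|_\infty\zeta-\zeta^2.\end{aligned}\tag{5.4}$$

*Step 3: few matrices have a small descent cone.* Let $\mathcal F$ be the event that $R(X)\ge b$ and $\delta(K(R,X))<(1-\eta/2)\delta_\infty$. Suppose for a contradiction that $\mathbb P(\mathcal F)\ge\varepsilon$. In this step, all expectations are conditional on $\mathcal F$.

The conditioning leaves the law of $G$ unchanged, and it increases a moment norm of order $L$ by a factor of at most $\varepsilon^{-1/L}\le e$. Hence $|\phi(Y_i)|_4\le C\lambda_1\sqrt{L/d}$. By Hölder's inequality and (5.2),
$$|\zeta|_2\le C\sqrt{\delta_\infty}\Big(\theta+\frac{\kappa}{\theta}\sqrt{\frac{L}{kd}}\Big)=2C\theta\sqrt{\delta_\infty}.$$
Taking expectations in (5.4), and using (2.1) and (5.2), we find
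$$\mathbb E\,\delta(K(R,X))\ge(1-C\theta)\,\delta_\infty.$$
For small enough $c_1$ this contradicts the definition of $\mathcal F$. So $\mathbb P(\mathcal F)<\varepsilon$.

*Step 4: conclusion.* With probability at least $1-2\varepsilon$ we have $\delta:=\delta(K(R,X))\ge(1-\eta/2)\delta_\infty$. In that case $n\le(1-\eta/2)\delta$ and $\delta\ge km/4$. By (2.2) with $s=\eta\delta/2$, the probability of recovery is at most $2\varepsilon+4e^{-c\eta^2km}$. This proves the first assertion.

Now let $k\le d/10$. If the term $Ce^{-cd}$ in Proposition 9 is at most $\eta/2$, then $(1-\eta)\delta_1\le(1-\eta/2)\delta_\infty$, and we apply the first assertion with $\eta/2$. Otherwise $\eta^4kd$ is bounded by an absolute constant, and the bound is trivial. $\square$

Note that the trace norm succeeds just above $\delta_1$ without knowing the spectrum [1]. For $k\le d/10$ and $\kappa=o(\sqrt{kd})$, its phase transition is therefore the best one available to convex regularization.

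## 6 Conclusion

We used the unit balls of the spectral $(k,p)$-support norm to compare arbitrary convex regularizers with the trace and $\ell_1$-norms. The case $p=2$ gave exact minimax optimality for Gaussian recovery and for denoising. The case $p=\infty$ gave exact optimality under restricted isometry conditions, and it bounded the gain from knowing the spectrum. For regularizers chosen independently of the measurements, the gap between $2kd$ and $6kd$ is thus a cost of convexity.

These results are compatible with the improvements reported in [12], which concern matrix completion at a fixed noise level. Finding the best convex regularizer for a given spectrum in that regime remains open. We also do not know whether the polynomial factor in Corollary 5(c), or the dependence on $\kappa$ in Theorem 10, can be removed.

## A Appendix

We collect here the proofs deferred from Sections 3 to 5.

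### A.1 Proof of Proposition 1

The hypothesis says that $\tau=\|N\|_{(k,2),*}$. By (2.3),
$$\|N-\tau X\|_2^2=\|N\|_2^2-\tau^2=\sum_{i>k}\sigma_i(N)^2.$$
Thus $\tau X$ is a best Frobenius approximation of $N$ of rank at most $k$. By the equality case of the Eckart–Young theorem, it is a truncated singular value decomposition of $N$. Hence
$$\|N-\tau X\|_\infty=\sigma_{k+1}(N)\le\sigma_k(N)=\tau\sigma_k(X)\le\tau/\sqrt k.$$
If $\tau\sigma_k(X)=0$, the remainder $N-\tau X$ vanishes. Otherwise $X$ has rank $k$, and the row and column spaces of the remainder are orthogonal to those of $X$. In both cases the remainder has the form $\mathrm{diag}(0,W)$. $\square$

### A.2 Proof of Theorem 3

For $X\in\Sigma_k$ let $S_\tau=\{\mathrm{diag}(\tau I,W):\|W\|_\infty\le\tau\}$, in the blocks of $X$. Each $N\in S_\tau$ is a subgradient of $\tau\|\cdot\|_1$ at $X$, so the corresponding proximity operator maps $X+N$ to $X$. This operator is nonexpansive, so, as in [15],
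$$\mathrm{risk}(\tau\|\cdot\|_1)\le\mathbb E\,\mathrm{dist}^2(G,S_\tau).\tag{A.1}$$

For the lower bound, let $h(W)$ be the supremum of $\langle N,W\rangle$ over all subgradients $N$ of $R$ at all points. Fix $G$, and fix $X\in\Sigma_k$ with $\|X\|_2=1$. Put
$$Y_t=\mathrm{prox}_R(tX+G),\qquad N_t=tX+G-Y_t\in\partial R(Y_t).$$
The estimation error is $\|Y_t-tX\|_2=\|G-N_t\|_2$.

Suppose that $N_t\to N$ along a sequence $t\to\infty$. Then $Y_t/t\to X$. For any $Y'$ and $N'\in\partial R(Y')$, monotonicity gives $\langle N_t-N',Y_t-Y'\rangle\ge0$. Dividing by $t$ and passing to the limit yields $\langle N,X\rangle\ge\langle N',X\rangle$. Hence
$$\langle N,X\rangle=h(X),\qquad\langle N,\cdot\rangle\le h.\tag{A.2}$$

If $h(X)=\infty$ for some such $X$, then $N_t$ has no limit point. The error tends to infinity for every $G$, and $\mathrm{risk}(R)=\infty$ by Fatou's lemma.

Otherwise the sublinear function $h$ is finite on $\Sigma_k$, so it is finite and continuous on $\mathcal E$. Let $X$ maximize $h$ among the elements of $\Sigma_k$ of unit Frobenius norm, and put $\tau=h(X)/\sqrt k\ge0$. By (A.2) and Proposition 1, every limit point of $N_t$ lies in $Q_XS_\tau$. Fatou's lemma gives
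$$\mathrm{risk}(R)\ge\mathbb E\,\mathrm{dist}^2(G,Q_XS_\tau)=\mathbb E\,\mathrm{dist}^2(G,S_\tau),$$
and (A.1) completes the proof. $\square$

### A.3 Proof of Corollary 5

(a) If the trace norm fails for some $A\in\mathcal A$, then $\gamma_k(A)\ge0$. By Theorem 4, $R$ fails for some $A\circ g^{-1}\in\mathcal A$.

(b) Recovery depends only on $\ker A$. If this kernel has a $\Gamma$-invariant law, Theorem 4 and Fubini's theorem give
$$\mathbb P(R\text{ fails on }\Sigma_k)\ge\frac{\mathbb E\max\{\gamma_k(A),0\}}{2D\sqrt k}.\tag{A.3}$$
If the trace norm fails on $\Sigma_{k-1}$, then for some nonzero $Z\in\ker A$ the top $k-1$ singular values carry a fraction $s\ge1/2$ of $\|Z\|_1$. The top $k$ then carry at least $s+(1-s)/d\ge1/2+1/(2d)$. Hence $\gamma_k(A)\ge1/d$, and the claim follows from (A.3).

(c) On the ordered cone, the density of $\sigma(G)$ is proportional to
$$e^{-\|\sigma\|_2^2/2}\prod_i\sigma_i^{m-d}\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$
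For vectors only the exponential factor is present. Consider the map which multiplies the last $d-k$ singular values by $a=1-1/D$. It does not decrease the exponential factor, nor the factors with $i\le k<j$. The other factors and the Jacobian together contribute at least $a^D\ge1/4$.

The map is injective, and it sends the set where $\gamma_k\ge0$ into the set where $\gamma_k\ge(1-a)/(1+a)\ge1/(2D)$. Therefore
$$\mathbb E\max\{\gamma_k(G),0\}\ge\frac{\mathbb P(\gamma_k(G)\ge0)}{8D}\ge\frac{\mathrm{vol}\,\mathcal T(\|\cdot\|_1)}{8D}.$$
Apply (A.3) to a map whose kernel is spanned by $G$. Failure means that $G$ or $-G$ lies in $\mathcal T(R)$, so the left side of (A.3) is at most $2\,\mathrm{vol}\,\mathcal T(R)$. $\square$

### A.4 Proof of Proposition 7

Write $Z_{11}=M-P$, where $M$ is skew-symmetric and $P$ is symmetric. Since $Z\in K_\infty$, we have $P\succeq0$ and $\|Z_{22}\|_1\le\mathrm{tr}\,P$. Split $Z=Z'+Z''$, where
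$$Z'=\begin{pmatrix}M&Z_{12}\\Z_{21}&0\end{pmatrix},\qquad Z''=\mathr{diag}(-P,Z_{22}).$$

Let $Y_2=X+tZ''=\mathrm{diag}(\Lambda-tP,\,tZ_{22})$. The eigenvalues of $\Lambda-tP$ are at least $\lambda_k/2\ge t\|Z_{22}\|_\infty$, so they are the $k$ largest singular values of $Y_2$. The $i$-th of them is at most $\lambda_i$, and $\|Y_2\|_1\le\|X\|_1$. Thus $\sigma(Y_2)$ is weakly majorized by $\sigma(X)$. It is therefore a convex combination of signed permutations of $\sigma(X)$ [11, Ch. 2], and $Y_2\in\mathrm{co}(\mathcal O)$.

Next let $J=\int_0^\infty e^{-s\Lambda}Me^{-s\Lambda}\,ds$. This matrix is skew-symmetric, it solves $J\Lambda+\Lambda J=M$, and $\|J\|_\infty\le\|Z\|_\infty/(2\lambda_k)$. Define the skew-symmetric matrices
$$\Omega=\begin{pmatrix}J&-\Lambda^{-1}Z_{21}^\top\\Z_{21}\Lambda^{-1}&0\end{pmatrix},\qquad\Omega'=\begin{pmatrix}J&\Lambda^{-1}Z_{12}\\-Z_{12}^\top\Lambda^{-1}&0\end{pmatrix}.$$
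Both have operator norm at most $3\|Z\|_\infty/(2\lambda_k)$, and $\Omega X+X\Omega'=Z'$.

The curve $Y(s)=e^{s\Omega}Xe^{s\Omega'}$ lies in $\mathcal O$. Its derivative at zero is $Z'$, and its second derivative is $e^{s\Omega}(\Omega Z'+Z'\Omega')e^{s\Omega'}$. Put $Y_1=Y(t)$. By Taylor's formula and orthogonal invariance,
$$\|Y_1-X-tZ'\|_{(k,2)}\le\frac{t^2}{2}\cdot\frac{3\|Z\|_\infty}{\lambda_k}\,\|Z'\|_{(k,2)}.$$
Finally, $Z'$ has rank at most $2k$ and is orthogonal to $Z''$, so $\|Z'\|_{(k,2)}\le\sqrt2\|Z\|_2$. $\square$

### A.5 Proof of Proposition 9

The upper bound holds because $K_\infty\subseteq K_1$. For the lower bound, let $Z$ be the projection of $G$ on $K_1$. Then $Z=G-\mathrm{diag}(\tau I,W)$ with $\|W\|_\infty\le\tau$, and
$$0\ge\mathrm{tr}\,Z_{11}+\|Z_{22}\|_1\ge\mathrm{tr}\,G_{11}+\|G_{22}\|_1-d\tau.$$
Consider the function
$$f(G)=\frac{\mathrm{tr}\,G_{11}+\|G_{22}\|_1}{d}-\lambda_{\max}\Big(\frac{G_{11}+G_{11}^\top}{2}\Big).$$
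If $f(G)\ge0$, then $Z_{11}+Z_{11}^\top\preceq0$, so $Z$ is also the projection of $G$ on $K_\infty$.

Let $G'$ be a square submatrix of $G_{22}$ of size $\ell=d-k\ge0.9d$. We have $\mathbb E\|G'\|_2^2=\ell^2$ and $\mathbb E\|G'\|_4^4=\ell^2(2\ell+1)$. Hölder's inequality gives
$$\mathbb E\|G_{22}\|_1\ge\mathbb E\|G'\|_1\ge\frac{(\mathbb E\|G'\|_2^2)^{3/2}}{(\mathbb E\|G'\|_4^4)^{1/2}}=\frac{\ell^2}{\sqrt{2\ell+1}}\ge0.57\,d^{3/2}.$$
The largest eigenvalue in $f$ has mean at most $\sqrt{2k}\le0.45\sqrt d$ [6]. Hence $\mathbb Ef\ge0.12\sqrt d$. As $f$ is 2-Lipschitz, Gaussian concentration gives $\mathbb P(f<0)\le e^{-cd}$.

The function $\|Z\|_2$ is 1-Lipschitz in $G$ and $\delta_1\ge1$, so $\mathbb E\|Z\|_2^4\le C\delta_1^2$. By the Cauchy–Schwarz inequality,
$$\delta_1-\delta_\infty\le\mathbb E\big[\|Z\|_2^2\,\mathbf 1_{\{f<0\}}\big]\le C\delta_1e^{-cd}.\qquad\square$$
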